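\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\ee}{\bm{e}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\allowdisplaybreaks

\begin{document}
\title{Tight Generalization Bounds for Mixture-of-Experts in Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
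\maketitle

\begin{abstract}
In a mobile edge computing (MEC) network, learning tasks of $N$ types arrive one per slot, and each occupies one of $M$ servers for up to $d$ slots. A mixture-of-experts (MoE) router limits forgetting by letting servers specialize, but it must use a wrong server whenever all the right ones are busy. Li and Duan bounded the long-run generalization error of such a system by $\mathcal O(\sigma_0^2)$, where $\sigma_0$ is the distance between task types, using $\Omega(d\ln(1/\delta))$ experts at confidence level $1-\delta$. We determine the optimal error up to constant factors for every $M\ge\max\{N,d\}$. For small $\sigma_0$ and at least four samples per task, it is $\Theta(\sigma_0^4+\sigma_0^2\Psi)$, where $\Psi$ is an explicit binomial expression in $M$, $N$ and $d$. A new online gate and router attain this error with the same expert update, and we give a finite-time bound. The lower bound holds even for algorithms that see all tasks in advance. In particular, $d+N/\delta$ experts give error $\mathcal O(\sigma_0^4+\delta\sigma_0^2)$. The number of spare experts therefore need not grow with the delay, and its order $N/\delta$ is optimal for long delays.
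\end{abstract}

\section{Introduction}
In mobile edge computing (MEC) networks, servers train on a stream of tasks offloaded by mobile users. A server that takes whichever task is nearby keeps overwriting what it has learned. This forgetting is well understood for a single overparameterized linear model \cite{evron,lin}, and it is measured by the overall generalization error: the average error of the final model on all past tasks.

A mixture-of-experts (MoE) model reduces this error by sending similar tasks to the same expert. Li et al.\ \cite{moecl} analyze this idea when experts are always available. Li and Duan \cite{ld}, whose work is the closest to ours, treat the MEC case, where a task keeps its expert busy for up to $d$ slots. Their tasks form $N$ clusters of diameter $\mathcal O(\sigma_0^2)$ at mutual distance $\Theta(\sigma_0)$. Their Theorem~1 states that, given
\begin{equation}\label{eq:ldM}
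M=\Omega\Big(\big(d+\Phi^{-1}(1-\delta)\sqrt{d(N-1)}\big)\ln\tfrac1\delta\Big)
\end{equation}
experts, the error is at most $\mathcal O(\sigma_0^2)$ in the limit. Here $\delta=o(1)$ and $\Phi^{-1}$ is the normal quantile. The error is a squared distance, so $\sigma_0^2$ is also the order of the error without any specialization \cite[Prop.~4]{ld}. This leaves open how much specialization can gain and how many experts it takes.

Recent MoE theory addresses other resources. For example, \cite{khalesi} bounds the risk when the gate has a limited information rate, and \cite{huang} gives competitive algorithms for assigning GPUs to experts. We know of no later improvement of the theorem of \cite{ld}, and of no lower bound that covers all routers in its model.

A sharp answer has to overcome two difficulties.
\begin{itemize}
\item The first is \emph{the feedback caused by overflow.} A task cannot wait or be dropped. If its specialists are busy, it takes an expert of another type, which may in turn displace later tasks. A tail bound for one type does not control this chain.
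\item The second is \emph{the dependence between routing and learning.} The samples that decide where a task goes are also the samples it is trained on. Gating mistakes can bias both the traffic to the experts and their updates.
\end{itemize}

Our contributions are as follows.
\begin{itemize}
\item \emph{A gate and a router that can be analyzed exactly} (Sections~\ref{sec:alg} and~\ref{sec:conv}). The gate abstains with a probability that does not depend on the task type, so its output is exactly uniform. The router's state then has a product-form law, overflow included. At a fixed ratio of sample size to dimension, exploration takes $\mathcal O(N\ln T)$ of the $T$ slots, whatever $M$, $d$ and $\sigma_0$ are.
\item \emph{The optimal error for every number of experts} (Section~\ref{sec:gen}). We prove matching upper and lower bounds $\Theta(\sigma_0^4+\sigma_0^2\Psi)$, with $\Psi$ defined in (\ref{eq:Psi}). The lower bound applies to every algorithm, including that of \cite{ld}.
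\item \emph{Fewer experts for a smaller error} (Corollary~\ref{cor}). Error $\mathcal O(\sigma_0^4+\delta\sigma_0^2)$ needs only
\[
d+\min\Big\{N/\delta,\ \sqrt{2Nd\ln(1/\delta)}+2N\ln(1/\delta)\Big\}
\]
experts. The leading term $d\ln(1/\delta)$ of (\ref{eq:ldM}) becomes $d$, the number needed merely to serve all tasks.
\end{itemize}

Several of our ingredients are known. The projection recursion for the experts is from \cite{evron,lin}. Truncated product forms are classical for loss networks \cite{kelly}, and \cite{adan} obtains one by randomizing the choice of server. Our gate generates and tests candidates as in random sample consensus \cite{ransac}, and it classifies by smallest residual as in \cite{ifca}. Learning regression clusters from small batches is studied in \cite{kong,jain}. The combinatorial problem behind our lower bound is akin to the essential covering radius of a constrained system \cite{ems}.

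\section{System Model and Problem Setting}\label{sec:model}
We use the model of \cite{ld}, with its constants made explicit. Norms are Euclidean, and $C$ denotes a positive universal constant that may change from line to line.

\subsection{MEC Model with Continual Task Arrivals}
An operator runs $M$ servers, called experts. In slot $t\in\{1,\dots,T\}$ it receives a dataset $(\X_t,\mathbf y_t)$ with $\X_t\in\mathbb R^{p\times s}$ and $2\le s<p$. It must hand the task at once to an idle expert $m_t$, which is next idle in slot $t+d_t$. The delays $d_t$ cover transmission and training. They are arbitrary subject to $d_t\le d$, where the integer $d\ge1$ is called $d_u$ in \cite{ld}.

There are $N\ge2$ task types, and $M\ge\max\{N,d\}$. If all delays equal $d$, fewer than $d$ experts cannot serve the stream.

\begin{assumption}\label{ass}
There are unknown centers $\bmu_1,\dots,\bmu_N$ with $\|\bmu_n\|\le R$ and $\Delta\le\|\bmu_n-\bmu_{n'}\|\le D-\epsilon$ for $n\ne n'$. Task $t$ has a type $n_t$ and a ground truth $\w_t$ with $\|\w_t-\bmu_{n_t}\|\le\epsilon$. The operator knows $N$, $d$, $T$ and $\epsilon>0$.
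\end{assumption}

In particular, $\|\w_t-\bmu_n\|\le D$ for all $t$ and $n$. For fixed $p$, Assumption~1 of \cite{ld} gives the scaling
\begin{equation}\label{eq:scale}
\epsilon=\Theta(\sigma_0^2),\qquad \Delta,D=\Theta(\sigma_0),
\end{equation}
with any member of a cluster serving as its center.

\begin{definition}\label{def}
The tasks are generated independently of the operator's random choices. In slot $t$:

1) The type $n_t$ is uniform on $[N]$ and independent of the past.

2) The ground truth $\w_t$, a nonzero feature signal $\beta_t\bm v_t$, its column position in $\X_t$ and a noise level $\sigma_t>0$ are chosen by any rule, which may depend on $n_t$ and earlier tasks.

3) The other $s-1$ columns are drawn independently from $\mathcal N(\bm0,\sigma_t^2\I)$, and $\mathbf y_t=\X_t^\top\w_t$.
\end{definition}

Uniform independent types are also used in \cite[proof of Prop.~1]{ld}. A nonzero signal and $\sigma_t>0$ are needed there too, since the expert update inverts $\X_t^\top\X_t$. We do not require the signal to reveal the type.

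\subsection{Mixture-of-Experts Model with Pools}
Split the experts into $N$ pools of sizes $c_n\in\{\lfloor M/N\rfloor,\lceil M/N\rceil\}$, with $\sum_nc_n=M$. The load and the spare capacity per type are
\[
\lambda=d/N,\qquad h=(M-d)/N.
\]
With $Y\sim\Bin(d-1,1/N)$, define
\begin{equation}\label{eq:Psi}
\psi=\frac1N\sum_{n=1}^N\PP(Y=c_n),\qquad
\Psi=\Big(1+\frac{\sqrt\lambda}{1+h}\Big)\psi.
\end{equation}
The number $\Psi$ depends only on $(M,N,d)$. We will show that it is, up to universal constants, the smallest possible fraction of tasks served by a wrong specialist.

\section{Training Process and Algorithm Design}\label{sec:alg}
We describe the expert update, then the gate that guesses each task's type, and then the router. Their parameters are
\begin{gather*}
\rho=\frac{s-1}{p-1},\qquad a=\Big\lfloor\frac s2\Big\rfloor,\qquad g=\Big\lceil\frac{36p}{s-1}\Big\rceil,\\
T_1=\lceil24Ng\ln T\rceil,\qquad T_0=2T_1,\\
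\tau=16\epsilon/\sqrt\rho,\qquad \kappa=50(4N)^{1/a}\epsilon/\rho.
\end{gather*}

\subsection{Update of Expert Models}
Let $\w_t^{(m)}$ be the model of expert $m$ once it has finished its share of tasks $1,\dots,t$, with $\w_0^{(m)}=\bm0$. Let $\bP_t=\X_t(\X_t^\top\X_t)^{-1}\X_t^\top$. As in \cite[Lemma~1]{ld}, the selected expert moves to the nearest model that fits its data:
\begin{equation}\label{eq:update}
\w_t^{(m_t)}=(\I-\bP_t)\w_{t-1}^{(m_t)}+\bP_t\w_t.
\end{equation}
It does so even when the task is of a wrong type. The other models do not change. If $\bQ$ projects onto the span of some columns of $\X_t$, then $\bQ\w_t$ can be computed from the dataset. All formulas in this section use $\w_t$ only in that way.

\subsection{Design of the Gate}
Since the features need not reveal the type, our gate also reads $\mathbf y_t$. For $t\le T_0$ its guess $\hat n_t$ is uniformly random. After slot $T_0$ it computes prototypes in three steps.

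\emph{Step 1:} For each set $S$ of $g$ tasks among the first $T_1$, compute a candidate $\uu_S$ minimizing $\sum_{t\in S}\|\bP_t(\uu-\w_t)\|^2$.

\emph{Step 2:} Keep a candidate $\uu$ if $\|\bP_t(\uu-\w_t)\|\le\tau$ for at least $T_1/(2N)$ of the next $T_1$ tasks.

\emph{Step 3:} Greedily select a maximal set of kept candidates at mutual distances above $2\kappa$. Call them $\bth_1,\bth_2,\dots$.

Call a projection $\bQ$ \emph{clear} if $\|\bQ(\bth_n-\bth_{n'})\|>4\kappa$ for all $n\ne n'$. Let $b$ be the probability that a uniformly random projection of rank $a$ is not clear. This number is determined by the prototypes. If there are not exactly $N$ prototypes, or if $b>1/2$, the gate keeps guessing at random.

Otherwise, for $t>T_0$, it forms two projections, onto the first $a$ columns of $\X_t$ and onto the next $a$ columns. It \emph{abstains} with probability
\begin{equation}\label{eq:abstain}
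\begin{cases}
1,&\text{if neither is clear},\\
0,&\text{if exactly one is clear},\\
b/(1-b),&\text{if both are clear}.
\end{cases}
\end{equation}
On abstaining, it draws $\hat n_t$ uniformly. If it does not abstain, it takes a clear projection $\bQ$ of the two and outputs
\begin{equation}\label{eq:gate}
\hat n_t=\arg\min_n\|\bQ(\bth_n-\w_t)\|.
\end{equation}
The last case of (\ref{eq:abstain}) gives up on a few easy tasks. This exactly cancels the effect of the signal column on the abstention rate.

\subsection{Design of the Router}
Let $\ell_t\in[N]$ be the pool used in slot $t$. A word in $[N]^d$ is \emph{admissible} if each letter $n$ occurs at most $c_n$ times. Pool $n$ is \emph{open} in slot $t$ if $n$ occurs fewer than $c_n$ times among $\ell_{t-d+1},\dots,\ell_{t-1}$. Some pool is always open because $M>d-1$.

\begin{algorithm}[t]
\caption{Pooled routing with uniform overflow}\label{alg}
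\small
\begin{algorithmic}[1]
\STATE Fix a cyclic order of the experts in each pool.
\STATE Draw a uniform admissible word $(\ell_{1-d},\dots,\ell_0)$. Deal these fictitious slots to the experts in cyclic order, without training.
\FOR{$t=1,\dots,T$}
\STATE Obtain $\hat n_t$ from the gate.
\STATE If pool $\hat n_t$ is open, set $\ell_t=\hat n_t$. Otherwise draw $\ell_t$ uniformly from the open pools.
\STATE Let $m_t$ be the next expert of pool $\ell_t$, and update it by (\ref{eq:update}).
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} keeps every window of $d$ slots admissible. Two successive uses of an expert in pool $n$ span $c_n+1$ occurrences of $n$, so they are at least $d$ slots apart. Hence the selected expert is always idle, whatever the actual delays are.

\section{Theoretical Guarantee for Learning Convergence}\label{sec:conv}
In this section we assume $T\ge\max\{M,2T_0\}$ and
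\begin{equation}\label{eq:sep}
\omega:=2N^3\Big(\frac{1200\,\epsilon}{\rho^{3/2}\Delta}\Big)^{a}\le\frac\rho2.
\end{equation}
Under (\ref{eq:scale}) we have $\omega=\mathcal O(\sigma_0^a)$, so (\ref{eq:sep}) holds for all small $\sigma_0$. We first show that exploration finds the clusters.

\begin{lemma}\label{lem:proto}
Let $\G$ be the event that there are exactly $N$ prototypes and, after renaming the types, $\|\bth_n-\bmu_n\|\le\kappa$ for all $n$. Then $\PP(\G)\ge1-T^{-2}$, and $b\le\omega$ on $\G$.
\end{lemma}

See Appendix~\ref{app:proto} for the proof. In the rest of this section we condition on the first $T_0$ tasks and suppose that they satisfy $\G$. Let $\F_t$ be generated by the first $\max\{t,T_0\}$ tasks and the operator's random choices through slot $t$.

\begin{proposition}[Gate's Accuracy]\label{prop:gate}
For every $t\ge1$, the guess $\hat n_t$ is uniform given $\F_{t-1}$. For $t>T_0$,
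\[
\PP(\hat n_t\ne n_t)\le\omega,\qquad
\E[\bP_t\mid\F_{t-1},\ell_t]\succeq\tfrac\rho2\I.
\]
\end{proposition}

The proof is in Appendix~\ref{app:gate}. The last inequality says that a task stays informative in every direction after we condition on where it was sent. The uniformity of $\hat n_t$ lets us compute the law of the router's state.

\begin{proposition}[Router's Overflow]\label{prop:router}
For every $t\ge0$, the word $(\ell_{t-d+1},\dots,\ell_t)$ is uniform on the admissible words. The overflow probability $B=\PP(\ell_t\ne\hat n_t)$ is the same for all $t\ge1$, and $B\le C\Psi$.
\end{proposition}

The proof is in Appendix~\ref{app:router}. The number $B$ counts all overflow, including that caused by earlier overflow. We can now bound the distance of each expert from its specialty. For $m$ in pool $n$, write $\ee_t^{(m)}=\w_t^{(m)}-\bmu_n$.

\begin{proposition}[Experts' Convergence]\label{prop:expert}
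Let $\zeta=\epsilon^2+D^2(B+\omega)$. For $0\le t\le T$,
\[
\frac1M\sum_m\E\|\ee_t^{(m)}\|^2\le\frac{9\zeta}\rho
+\frac32\Big(R^2+\frac{T_0D^2}M\Big)e^{-\frac{\rho(t-T_0)}{6M}}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:expert}. It weights each expert's error by how long the expert must wait for its next task, so that the weighted error contracts even while the expert is busy.

\section{Tight Guarantee on Overall Generalization Error}\label{sec:gen}
Following \cite{ld}, the overall generalization error is\footnote{In \cite{ld} the models are read at time $T+d_T$, when some updates may be pending. Under Algorithm~\ref{alg} each model is then $\w_T^{(m)}$ or $\w_{T-d}^{(m)}$. Proposition~\ref{prop:expert} covers both, so only the constant in Theorem~\ref{thm} changes.}
\[
G_T=\frac1T\sum_{t=1}^T\|\w_T^{(m_t)}-\w_t\|^2.
\]
Our benchmark is the best \emph{offline} algorithm. Such an algorithm sees all datasets, types and centers in advance, and it may choose the final models freely instead of using (\ref{eq:update}). It need only give each task to an idle expert.

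\begin{proposition}\label{prop:lower}
Suppose $\epsilon\le\Delta/4$ and all delays equal $d$. Every offline algorithm satisfies the following.

(i) For every task stream as in Section~\ref{sec:model},
\[
\liminf_{T\to\infty}\E[G_T]\ge10^{-4}\Delta^2\Psi.
\]
If $\sqrt\lambda\ge9(1+h)$, the left side is also at least $\Delta^2/(2304(1+h))$.

(ii) Suppose the deviations $\w_t-\bmu_{n_t}$ are uniform on the sphere of radius $\epsilon$, independently of each other and of all types and feature matrices. Then $\E[G_T]\ge(1-s/p)\epsilon^2$ for every $T$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Note that $\Psi>0$ whenever $M<Nd$. In that range, busy servers cause an error that remains however tight the clusters are. Our main theorem shows that Algorithm~\ref{alg} meets this benchmark.

\begin{theorem}\label{thm}
Assume (\ref{eq:sep}). For every $M\ge\max\{N,d\}$, all delays $d_t\le d$ and every $T\ge\max\{M,2T_0\}$, Algorithm~\ref{alg} satisfies
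\begin{align}
\E[G_T]\le{}&\frac C\rho\big(\epsilon^2+D^2\Psi+D^2\omega\big)\notag\\
&+\frac{CD^2T_0}{\rho T}+CR^2\big(e^{-\frac{\rho T}{12M}}+T^{-2}\big).\label{eq:main}
\end{align}
Under (\ref{eq:scale}), with $s\ge4$ and $\sigma_0$ small enough, the least value of $\limsup_T\E[G_T]$ that an algorithm can guarantee over all streams and delays is therefore
\begin{equation}\label{eq:tight}
\Theta\big(\sigma_0^4+\sigma_0^2\Psi\big).
\end{equation}
Neither the threshold on $\sigma_0$ nor the constants in (\ref{eq:tight}) depend on $M$ or $d$. For $s\ge6$, the constants do not depend on $N$ either.
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The second line of (\ref{eq:main}) vanishes as $T\to\infty$, and the first has three parts.
\begin{itemize}
\item Term $\epsilon^2$: the spread within a cluster. It is of order $\sigma_0^4$ and is unavoidable by Proposition~\ref{prop:lower}(ii).
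\item Term $D^2\Psi$: the cost of busy specialists. It is unavoidable by Proposition~\ref{prop:lower}(i).
\item Term $D^2\omega$: the cost of gating mistakes. It is $\mathcal O(\sigma_0^4)$ for $s\ge4$. For $s\in\{2,3\}$ it is $\mathcal O(\sigma_0^3)$, and we do not claim that this is optimal.
\end{itemize}

We next convert the theorem into a number of experts.

\begin{corollary}\label{cor}
Let $0<\delta\le1/e$. If
\begin{equation}\label{eq:ourM}
M\ge d+\min\Big\{\frac N\delta,\ \sqrt{2Nd\ln\tfrac1\delta}+2N\ln\tfrac1\delta\Big\},
\end{equation}
then $\Psi\le4\delta$. In the setting of (\ref{eq:tight}), Algorithm~\ref{alg} then has limiting error $\mathcal O(\sigma_0^4+\delta\sigma_0^2)$.

Conversely, in the setting of Proposition~\ref{prop:lower} with $d\ge N/\delta^2$, limiting error at most $\delta\Delta^2$ requires $M\ge d-N+N/(2304\delta)$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. As $\delta\to0$, the count (\ref{eq:ourM}) is smaller than (\ref{eq:ldM}) by a factor $\Omega(\sqrt{\ln(1/\delta)})$ if $d\ge N$, and by a factor $\Omega(\ln(1/\delta))$ if $d\ge N\ln(1/\delta)$. Taking $\delta=\sigma_0^2$ reaches the floor $\Theta(\sigma_0^4)$. As \cite{ld} observes for its own algorithm, extra experts slow convergence, which appears here in the exponent of (\ref{eq:main}). The operator can avoid this by using no more experts than (\ref{eq:ourM}) calls for.

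\section{An Exact Example}\label{sec:ex}
We report no experiments, but the overflow probability can be computed by hand for two types. For $N=2$ and $M=2c$ with $c\le d$, Proposition~\ref{prop:router} gives
\[
B=\binom{d-1}{c}\Big/\sum_{j=d-c}^{c}\binom dj .
\]
For $d=10$ the values are as follows.
\begin{center}\small
\begin{tabular}{c|ccccc}
$M$&10&12&14&16&18\\\hline
$B$&$1/2$&$1/8$&$3/76$&$3/334$&$1/1022$\\
$B/\Psi$&0.63&0.36&0.32&0.33&0.35
\end{tabular}
\end{center}
While $B$ falls by a factor of about $500$, the ratio $B/\Psi$ changes by less than a factor of two. If instead $d\to\infty$ with $M-d$ fixed, then $B\to1/(2(M-d+1))$. A fixed number of spare experts thus keeps overflow low however long the delay is.

\section{Conclusions}
We determined the optimal long-run generalization error of MoE in the MEC model of \cite{ld}, up to constants that are uniform in the number of experts and the delay. The error can be brought down to order $\sigma_0^4$ with a number of spare experts that does not depend on the delay.

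Our upper bound is for a new gate and router. We do not claim it for the gradient-trained gate of \cite{ld}. Our gate relies on uniform types, Gaussian samples and the exact value of $b$. Its one-time search solves $T_0^{\mathcal O(1/\rho)}$ least-squares problems, which is polynomial for fixed $\rho$ but not practical, and we have not optimized constants. Tight bounds for unequal type frequencies and for a given delay distribution are left open.

\appendix
We use the Chernoff bounds $\PP(Z\le\E Z/2)\le e^{-\E Z/8}$ and $\PP(Z\ge2\E Z)\le e^{-\E Z/3}$ for binomial $Z$.

\subsection{Proof of Lemma~\ref{lem:proto}}\label{app:proto}
We need two published facts. First, let $\bQ$ be a uniformly random projection of rank $a$ in $\mathbb R^p$, and let $\uu$ be a unit vector. By \cite[Lemma~2.2]{dg}, $\PP(\|\bQ\uu\|^2\le xa/p)\le(xe^{1-x})^{a/2}$ for $0<x<1$. Since $p\ge3$, we have $a/p\ge\rho/3$, and so
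\begin{equation}\label{eq:small}
\PP(\|\bQ\uu\|\le y)\le(3y/\sqrt\rho)^a\qquad(y>0).
\end{equation}
Second, for $k\ge p$, all singular values of a $p\times k$ standard Gaussian matrix lie within $\sqrt p+y$ of $\sqrt k$ with probability at least $1-2e^{-y^2/2}$ \cite[Thm.~II.13]{ds}.

Note that $36\le g\le55/\rho$ and
\begin{equation}\label{eq:omega}
\omega=\frac{N^2}2\Big(\frac{24\kappa}{\sqrt\rho\,\Delta}\Big)^a.
\end{equation}
Thus (\ref{eq:sep}) implies $\Delta>24\kappa$.

\emph{Every center has a kept candidate nearby.} Except with probability $2Ne^{-T_1/(8N)}\le2NT^{-3g}$, every type occurs at least $T_1/(2N)$ times in each half of the exploration period. The first half then contains at least $11\ln T$ disjoint sets of $g$ tasks of each type $n$.

Fix such a set $S$. Let $\mathbf Z_t$ consist of the Gaussian columns of $\X_t$ divided by $\sigma_t$, and let $\mathbf Z=[\mathbf Z_t]_{t\in S}$. The $\mathbf Z_t$ are independent of each other and of the types. The matrix $\mathbf Z$ has $k=g(s-1)\ge36p$ columns. By the second fact with $y=\sqrt p$, its singular values lie in $[\frac23\sqrt k,\frac43\sqrt k]$ with probability at least $1/2$. In that case
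\[
\sum_{t\in S}\bP_t\succeq\mathbf Z\mathbf Z^\top/\|\mathbf Z\|_{\rm op}^2\succeq\I/4.
\]
Except with probability $N2^{-11\ln T}\le NT^{-7}$, each type $n$ has a set $S$ with this property.

For that set, the stacked vector $(\bP_t(\uu_S-\bmu_n))_{t\in S}$ is the orthogonal projection of $(\bP_t(\w_t-\bmu_n))_{t\in S}$ onto the subspace $\{(\bP_t\uu)_{t\in S}:\uu\in\mathbb R^p\}$. Hence $\frac14\|\uu_S-\bmu_n\|^2\le g\epsilon^2$, and in particular $\|\uu_S-\bmu_n\|\le\kappa$. The residual of $\uu_S$ on every task of type $n$ is at most $(2\sqrt g+1)\epsilon\le\tau$, so $\uu_S$ is kept.

\emph{No distant candidate is kept.} Condition on the first $T_1$ tasks, and let $\uu$ be a candidate farther than $\kappa$ from every center. For each later task, $\|\uu-\w_t\|>\kappa-\epsilon$, and $\bP_t$ dominates the projection onto $a$ fresh Gaussian columns. By (\ref{eq:small}), given the past, $\uu$ passes the test on that task with probability at most
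\[
\Big(\frac{3\tau}{\sqrt\rho(\kappa-\epsilon)}\Big)^a\le\frac1{4N}.
\]
Its number of passes is dominated by $\Bin(T_1,1/(4N))$. So it is kept with probability at most $e^{-T_1/(12N)}\le T^{-2g}$. There are at most $T^g$ candidates.

\emph{Conclusion.} The failure probabilities sum to at most $2NT^{-3g}+NT^{-7}+T^{-g}\le T^{-2}$. Outside these events, kept candidates near the same center are within $2\kappa$ of each other. Those near different centers are at least $\Delta-2\kappa>2\kappa$ apart. Step~3 therefore selects exactly one per center, which is $\G$. On $\G$ the prototypes are at least $\Delta/2$ apart. A union bound over pairs, with (\ref{eq:small}) and (\ref{eq:omega}), gives $b\le\omega$.\qed

\subsection{Proof of Proposition~\ref{prop:gate}}\label{app:gate}
For $t\le T_0$ the guess is uniform by construction, so let $t>T_0$. We have $\|\bth_{n_t}-\w_t\|\le\kappa+\epsilon\le2\kappa$. If $\bQ$ is clear and $n\ne n_t$, then $\|\bQ(\bth_n-\w_t)\|>4\kappa-2\kappa=2\kappa$. So (\ref{eq:gate}) returns $n_t$ whenever the gate does not abstain.

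Condition on $\F_{t-1}$ and on steps 1 and 2 of Definition~\ref{def}. At least one of the two column blocks does not contain the signal. Fix such a block and condition also on the other block. The projection of the fixed block is still uniform, so it fails to be clear with probability $b$.

If the other block is not clear, the gate abstains with probability $b$. If the other block is clear, it abstains with probability $(1-b)\cdot b/(1-b)=b$. The abstention event $\mathcal A_t$ thus has probability exactly $b$ given $\F_{t-1}$ and $n_t$. It follows that
\[
\PP(\hat n_t=n\mid\F_{t-1})=\frac{1-b}N+\frac bN=\frac1N
\]
and that $\PP(\hat n_t\ne n_t)\le b\le\omega$.

Let $\bm v$ be the unit vector along the signal. Then $\bP_t$ equals $\bm v\bm v^\top$ plus a uniformly random projection of rank $s-1$ in $\bm v^\perp$. Its conditional mean is $\bm v\bm v^\top+\rho(\I-\bm v\bm v^\top)\succeq\rho\I$. Since $\bm0\preceq\bP_t\preceq\I$,
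\begin{align*}
\E[\bP_t\one\{\hat n_t=n\}\mid\F_{t-1}]
&\succeq\tfrac1N\E[\bP_t\one_{\mathcal A_t^c}\mid\F_{t-1},n_t=n]\\
&\succeq\tfrac1N(\rho-b)\I.
\end{align*}
As $b\le\rho/2$, this gives $\E[\bP_t\mid\F_{t-1},\hat n_t]\succeq\frac\rho2\I$. Finally, $\ell_t$ is determined by $\F_{t-1}$, $\hat n_t$ and an independent draw, so the same bound holds given $\F_{t-1}$ and $\ell_t$.\qed

\subsection{Proof of Proposition~\ref{prop:router}}\label{app:router}
We begin with three lemmas. The first two are used again for the lower bound.

\begin{lemma}\label{lem:stat}
Give each letter of a finite alphabet a positive weight and an integer cap, with caps summing to at least $d$. Let $\nu$ be the law of $d$ independent letters drawn in proportion to the weights, conditioned on no letter exceeding its cap. Then $\nu$ is preserved by the following step: delete the first letter, and append a letter drawn in proportion to the weights from those now below their caps.
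\end{lemma}
\begin{proof}
The law $\nu$ is exchangeable, so its last $d-1$ letters have the same law as its first $d-1$. The appending rule is the conditional law under $\nu$ of the last letter given the first $d-1$.
\end{proof}

\begin{lemma}\label{lem:bin}
Let $Z\sim\Bin(i,q)$ with $q\le1/2$ and mean $\xi>0$. For integers $0\le j\le i$,
\begin{equation}\label{eq:bin}
\frac{e^{-2(j-\xi)^2/\xi}}{\sqrt{8(1+j)}}\le\PP(Z=j)\le\frac1{\sqrt\xi}.
\end{equation}
Moreover, $\Psi\le4/(1+h)$.
\end{lemma}
\begin{proof}
For $0<j<i$ we have $\binom ij\ge\sqrt{i/(8j(i-j))}\,e^{iH(j/i)}$, where $H$ is binary entropy in nats \cite[Lemma~4.7.1]{ash}. So $\PP(Z=j)\ge e^{-i\,\mathrm{KL}(j/i\|q)}/\sqrt{8(1+j)}$, and this also holds for $j\in\{0,i\}$. Bounding KL by the $\chi^2$ divergence gives $i\,\mathrm{KL}(j/i\|q)\le(j-\xi)^2/(\xi(1-q))$, hence the lower bound.

On $[-\pi,\pi]$, the characteristic function of $Z$ has modulus $(1-4q(1-q)\sin^2(\theta/2))^{i/2}\le e^{-\xi\theta^2/\pi^2}$. Fourier inversion gives $\PP(Z=j)\le\sqrt{\pi/(4\xi)}$, hence the upper bound.

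For the last claim, $\psi=0$ if $d=1$. If $d\ge2$, then $\E Y\ge\lambda/2$, so $\sqrt\lambda\,\psi\le\sqrt2$. The mass function of $Y$ is nonincreasing from $\lfloor\lambda\rfloor$ on, and $c_n\ge\lfloor\lambda\rfloor$. Thus
\[
\PP(Y=c_n)\le\frac1{c_n-\lfloor\lambda\rfloor+1}\le\frac1{\max\{1,h\}}\le\frac2{1+h}.
\]
Therefore $\Psi\le(2+\sqrt2)/(1+h)$.
\end{proof}

\begin{lemma}\label{lem:balls}
Take $N'\ge1$ bins with caps in $\{c,c+1\}$. Let $F(i)$ be the probability that $i$ independent uniform balls exceed no cap. If $x>0$ and $0\le i\le N'(c-x)$, then $F(i+1)\ge\frac x{1+x}F(i)$.
\end{lemma}
\begin{proof}
Condition on the first $i$ balls exceeding no cap. Let $k_n$ be the load of bin $n$ and $I_n$ its free space. Then $F(i+1)/F(i)$ is the average of $\PP(I_n>0)$ over the bins. It suffices to prove
\[
\PP(I_n=0)\le\frac1{1+\E I_n}\qquad\text{and}\qquad\E I_n\ge x.
\]

The loads have law proportional to $\prod_n1/k_n!$, subject to the caps and to $\sum_nk_n=i$. Log-concave sequences without internal zeros are closed under products and under convolution \cite{hoggar}. So $\pi_j=\PP(I_n=j)$ is such a sequence, and $\pi_0\pi_{j+j'}\le\pi_j\pi_{j'}$ for $j,j'\ge0$. Summing over $j$ and $j'$ gives $\pi_0(1+\E I_n)\le1$.

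If all caps are equal, symmetry gives $\E I_n\ge c-i/N'\ge x$. Otherwise take a bin $n$ of cap $c$ and a bin $n'$ of cap $c+1$, and condition on all other loads. This fixes both $k_n+k_{n'}$ and $I_n+I_{n'}$. On $\{0,\dots,c+1\}^2$, the weights of $(k_n,k_{n'})$ and of $(I_n,I_{n'})$ are respectively
\[
\frac{\one\{k_n\le c\}}{k_n!\,k_{n'}!}
\quad\text{and}\quad
\frac{c+1-I_n}{(c+1-I_n)!\,(c+1-I_{n'})!}.
\]
Each is a symmetric weight times a nonincreasing function of the first coordinate. Hence $\E k_n\le\E k_{n'}$ and $\E I_n\le\E I_{n'}$. Bins of equal cap have equal mean load, so the first inequality gives $\E k_n\le i/N'$. Then $\E I_{n'}\ge\E I_n\ge c-i/N'\ge x$.
\end{proof}

We now prove the proposition. By Proposition~\ref{prop:gate}, $\ell_t$ is uniform on the open pools given $\F_{t-1}$. Lemma~\ref{lem:stat} with equal weights shows that every window has the uniform law $\nu$ on admissible words. Let $K_n$ count the letter $n$ in the window ending at $t$. Pool $n$ is closed in slot $t$ exactly when $K_n=c_n$ and $\ell_t\ne n$. By exchangeability,
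\begin{equation}\label{eq:B}
B=\frac1N\sum_{n:\,c_n<d}\Big(1-\frac{c_n}d\Big)\nu(K_n=c_n).
\end{equation}
Put $c=\lfloor M/N\rfloor\ge1$ and $x=c-\lambda$, so that $h-1<x\le h$.

\emph{Case 1: $x\ge1/2$.} Let $K\sim\Bin(d,1/N)$. Fix $n$ with $c_n<d$, and let $F$ refer to the other $N-1$ pools. For $0\le j\le c_n$, $\nu(K_n=j)$ is proportional to $\PP(K=j)F(d-j)$.

If $\lambda<j\le c_n$, then $d-j\le(N-1)(c-x)$. Lemma~\ref{lem:balls} gives $F(d-j+1)\ge\frac x{1+x}F(d-j)$. Since $c_n-\lfloor\lambda\rfloor\le x+2$, for $\lfloor\lambda\rfloor\le j\le c_n$ we get
\[
\frac{F(d-j)}{F(d-c_n)}\ge\Big(\frac x{1+x}\Big)^{x+2}\ge\frac1{9e}>\frac1{25}.
\]
Also $(1-c_n/d)\PP(K=c_n)=(1-1/N)\PP(Y=c_n)$. So (\ref{eq:B}) yields
\[
B\le\frac{25\,\psi}{\PP(\lfloor\lambda\rfloor\le K\le c)}.
\]

If $\lambda<1$, the denominator is at least $\PP(K=0)\ge1/4$. If $\lambda\ge1$, set $y=\min\{x,\sqrt\lambda\}$. The interval $[\lfloor\lambda\rfloor,\lambda+y]$ contains at least $y$ integers. Each is at most $\min\{c,2\lambda\}\le d$ and lies within $\sqrt\lambda$ of $\lambda$. By (\ref{eq:bin}), each has probability at least $e^{-2}/\sqrt{24\lambda}$. Since $1+h<x+2\le5x$, in both cases the denominator is at least $C^{-1}\min\{1,(1+h)/\sqrt\lambda\}$. Hence $B\le C\Psi$.

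\emph{Case 2: $x<1/2$.} As $B\le1$, it suffices to show $\Psi\ge1/C$. Here $\lambda>1/2$, $d\ge2$ and $h<3/2$. Also $\E Y>1/4$ and $|c_n-\E Y|\le2$. By (\ref{eq:bin}), $\PP(Y=c_n)\ge1/(C\sqrt\lambda)$ whenever $c_n\le d-1$.

If $d\ge3$, this covers all pools, because $c_n<\lambda+3/2\le d$. If $d=2$, then $N\le3$ and $c=1$, so it covers at least a third of them. Thus $\Psi\ge\frac25\sqrt\lambda\,\psi\ge1/C$.\qed

\subsection{Proof of Proposition~\ref{prop:expert}}\label{app:expert}
Let $z_t=\|\w_t-\bmu_{\ell_t}\|^2$. Always $z_t\le D^2$. For $t>T_0$, Propositions~\ref{prop:gate} and~\ref{prop:router} give $\E z_t\le\zeta$. By (\ref{eq:update}) and orthogonality,
\begin{equation}\label{eq:pyth}
\|\ee_t^{(m_t)}\|^2\le\|(\I-\bP_t)\ee_{t-1}^{(m_t)}\|^2+z_t.
\end{equation}
So $\sum_m\|\ee_t^{(m)}\|^2\le MR^2+tD^2$, which proves the claim for $t\le T_0$.

Let $\alpha=\rho/(6M)$, and consider expert $m$ of pool $n$ just after slot $t$. Let $j\in\{0,\dots,c_n-1\}$ be the number of experts ahead of it in the cyclic order. Let $k=\max\{0,t'+d-1-t\}$, where $t'$ is the last slot dealt to $m$, real or fictitious. Put $k=0$ if there is none. Define
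\[
V_t^{(m)}=(1-\alpha)^{-k}(1-N\alpha)^{-j}\|\ee_t^{(m)}\|^2.
\]
Since $k\le M$ and $Nj\le M$, the weight lies between $1$ and $(1-\rho/3)^{-1}\le3/2$.

Fix $t>T_0$, condition on $\F_{t-1}$, and take $j,k$ after slot $t-1$. If $k=0$, none of the last $d-1$ slots was dealt to $m$. Any $c_n$ consecutive uses of pool $n$ include $m$, so the pool is then open and is chosen with some probability $\pi\ge1/N$. There are three cases.
\begin{itemize}
\item If $k\ge1$, then $m$ is not used, $k$ falls by one, and $j$ does not grow. So $V_t^{(m)}\le(1-\alpha)V_{t-1}^{(m)}$.
\item If $k=0$ and $j\ge1$, then $m$ is not used, and $j$ falls by one with probability $\pi$. The expected factor is $1-\pi N\alpha\le1-\alpha$.
\item If $k=j=0$, the weight is $1$, and $m$ is used with probability $\pi$. Given that it is used, (\ref{eq:pyth}) and Proposition~\ref{prop:gate} bound the mean of $V_t^{(m)}$ by $\frac{1-\rho/2}{1-\rho/3}V_{t-1}^{(m)}$ plus the mean of $\frac32z_t$. The fraction is at most $1-\rho/6\le1-N\alpha$. If $m$ is not used, nothing changes. The expected factor is again at most $1-\alpha$.
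\end{itemize}
Only one expert is used in slot $t$, so summing over $m$ gives
\[
\E\sum_mV_t^{(m)}\le(1-\alpha)\E\sum_mV_{t-1}^{(m)}+\tfrac32\zeta.
\]
Iterate from $\sum_mV_{T_0}^{(m)}\le\frac32(MR^2+T_0D^2)$ and divide by $M$. The claim follows because $3\zeta/(2\alpha M)=9\zeta/\rho$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\emph{Reduction to labels.} Label each expert by a center nearest to its final model. Let $M_n$ be the number of experts with label $n$, and let $\ell_t$ be the label of $m_t$. Then $\sum_nM_n=M$, and any $d$ consecutive slots contain at most $M_n$ labels $n$.

Let $H_T$ be the least number of slots with $\ell_t\ne n_t$, over all $(M_n)$ and $(\ell_t)$ with these two properties. It depends only on the types. If $\ell_t\ne n_t$, the final model of $m_t$ is at least $\Delta/2$ from $\bmu_{n_t}$, hence at least $\Delta/4$ from $\w_t$. Therefore
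\begin{equation}\label{eq:GH}
G_T\ge\frac{\Delta^2}{16}\cdot\frac{H_T}T.
\end{equation}
We bound $H_*=\liminf_T\E H_T/T$ in two ways. Write $q=1/N$.

\emph{First bound: $H_*\ge\psi/2$.} Let $W_n(k)$ be the least number of type-$n$ tasks whose removal leaves at most $k$ of them in every $d$ consecutive slots. Then $H_T\ge\min_{(M_n)}\sum_nW_n(M_n)$. Changing one type changes $W_n(k)$ by at most one, so its variance is at most $T$ by the Efron--Stein inequality. Summing the mean absolute deviations over $n$ and $0\le k\le M$ gives
\[
\E H_T\ge\min_{(M_n)}\sum_n\E W_n(M_n)-N(M+1)\sqrt T.
\]

The largest number of type-$n$ tasks that can be retained is the maximum of $\sum_tx_t$ subject to $0\le x_t\le\one\{n_t=n\}$ and to all window sums being at most $k$. Indeed, the constraint matrix is an interval matrix, hence totally unimodular, so this linear program has an integral optimum for integer $k$. Its value is concave in $k$. Thus $\E W_n(k)$ is convex in $k$, and it does not depend on $n$. The minimum above is therefore attained at $M_n=c_n$.

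Fix $n$. Consider the greedy rule that sets $x_t=1$ if $n_t=n$ and the preceding $d-1$ bits contain fewer than $c_n$ ones, and sets $x_t=0$ otherwise. This is the step of Lemma~\ref{lem:stat} for letters $1,0$ with weights $q,1-q$ and caps $c_n,d$. Start it from an independent fictitious window of law $\nu$. In each slot it then rejects a type-$n$ task with probability
\[
q\cdot\frac{(1-q)\PP(Y=c_n)}{\PP(\Bin(d,q)\le c_n)}\ge\frac q2\PP(Y=c_n).
\]

Let $S(t)$ and $S^*(t)$ count the tasks retained in slots $1,\dots,t$ by the greedy rule and by an optimal solution. We claim $S^*(t)\le S(t)+d$. This is clear for $t\le d$. For $t>d$, if the greedy rule does not reject in slot $t$, then $S$ gains at least as much as $S^*$ in that slot. If it rejects, then $S(t)=S(t-d)+c_n$, while $S^*(t)\le S^*(t-d)+c_n$. The claim follows by induction. Hence $\E W_n(c_n)\ge\frac q2T\,\PP(Y=c_n)-d$, and summing over $n$ gives the first bound.

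\emph{Second bound: if $\sqrt\lambda\ge9(1+h)$, then $H_*\ge1/(144(1+h))$.} Put $j=\lceil8(1+h)\rceil$ and $L=Nj^2$. Then $j\le9(1+h)$ and $L\le d$. For $d\le t\le T-L$, let $\bm U_t\in\mathbb Z^N$ be the vector of type counts in $(t,t+L]$ minus that in $(t-d,t-d+L]$. These two intervals are disjoint.

Take a labeling that attains $H_T$, and let $\bm k_t$ be its vector of label counts in $(t-d,t]$. The vector $(M_n)_n-\bm k_t$ is nonnegative with sum $M-d=Nh$. So $\|\bm k_{t+L}-\bm k_t\|_1\le2Nh$. But $\bm k_{t+L}-\bm k_t$ is $\bm U_t$ with labels in place of types. Each mismatched slot in the two intervals changes this vector by at most $2$ in $\ell_1$, and each slot is involved for at most $2L$ values of $t$. Thus
\[
\sum_{t=d}^{T-L}\big(\|\bm U_t\|_1-2Nh\big)\le4LH_T.
\]

A coordinate $Z$ of $\bm U_t$ is a sum of $L$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $v=2Lq(1-q)\ge j^2$, and $\E Z^4\le v+3v^2\le4v^2$. H\"older's inequality gives $\E|Z|\ge v^{3/2}/(\E Z^4)^{1/2}\ge j/2$. Since $2h\le j/4$,
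\[
H_*\ge\frac{N(j/2-2h)}{4Nj^2}\ge\frac1{16j}\ge\frac1{144(1+h)}.
\]

\emph{Part (i).} If $\sqrt\lambda<9(1+h)$, then $\Psi\le10\psi$, and the first bound gives $H_*\ge\Psi/20$. Otherwise the second bound and Lemma~\ref{lem:bin} give $H_*\ge\Psi/576$. Both claims now follow from (\ref{eq:GH}).

\emph{Part (ii).} Let $\bm\xi_t=\w_t-\bmu_{n_t}$. Replacing $\bm\xi_t$ by its reflection $(2\bP_t-\I)\bm\xi_t$ preserves the joint law and changes nothing that the algorithm sees. Given the algorithm's information, $\bmu_{n_t}+\bP_t\bm\xi_t$ is therefore known, and $(\I-\bP_t)\bm\xi_t$ has mean zero. Every model $\uu$ that the algorithm can output satisfies
\[
\E\|\uu-\w_t\|^2\ge\E\|(\I-\bP_t)\bm\xi_t\|^2=(1-s/p)\epsilon^2.
\]
Apply this to the final model of $m_t$ and average over $t$.\qed

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
As in (\ref{eq:pyth}), an update increases a model's squared distance to any fixed center by at most $D^2$. So on every outcome,
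\begin{equation}\label{eq:crude}
G_T\le2(R^2+TD^2)+2D^2\le2R^2+4TD^2.
\end{equation}
Now condition on the first $T_0$ tasks and suppose they satisfy $\G$. Let $L^{(m)}$ be the number of tasks given to expert $m$. With $z_t$ as in Appendix~\ref{app:expert},
\begin{equation}\label{eq:split}
G_T\le\frac2T\sum_mL^{(m)}\|\ee_T^{(m)}\|^2+\frac2T\sum_tz_t.
\end{equation}

We claim that $\max_mL^{(m)}\le9T/M$ except with probability $T^{-2}$. If $M<4d$, then always $L^{(m)}\le1+T/d\le5T/M$.

Suppose $M\ge4d$. Every pool has size at least $M/(2N)$, so fewer than $2Nd/M\le N/2$ pools are closed in any slot. Given the past, each pool is then chosen with probability at most $2/N$. Except with probability $Ne^{-2T/(3N)}\le T^{-2}$, every pool receives at most $4T/N$ tasks. The cyclic order then gives $L^{(m)}\le1+8T/M\le9T/M$.

Use (\ref{eq:crude}) when $\G$ or the load bound fails, which has probability at most $2T^{-2}$. Otherwise use (\ref{eq:split}). Proposition~\ref{prop:expert} and $T-T_0\ge T/2$ give
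\begin{align*}
\E[G_T]\le{}&\frac{162\zeta}\rho+27\Big(R^2+\frac{T_0D^2}M\Big)e^{-\frac{\rho T}{12M}}\\
&+2\zeta+\frac{2D^2T_0}T+\frac{4R^2}{T^2}+\frac{8D^2}T.
\end{align*}
Since $e^{-\rho T/(12M)}\le12M/(\rho T)$ and $B\le C\Psi$, this proves (\ref{eq:main}).

Let $T\to\infty$, so that $T_0/T\to0$. Under (\ref{eq:scale}) with $s\ge4$, condition (\ref{eq:sep}) holds for small $\sigma_0$, and $\omega=\mathcal O(\sigma_0^2)$. For $s\ge6$ we even have $\omega\le\sigma_0^2$ for small $\sigma_0$, which removes $N$ from the constant. This gives the upper bound in (\ref{eq:tight}).

For the lower bound, take all delays equal to $d$ and a stream as in Proposition~\ref{prop:lower}(ii). Both parts of that proposition apply. The limiting error is at least the larger of $(1-s/p)\epsilon^2$ and $10^{-4}\Delta^2\Psi$.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
If $h\ge1/\delta$, Lemma~\ref{lem:bin} gives $\Psi\le4\delta$. Otherwise (\ref{eq:ourM}) gives $h\ge\sqrt{2\lambda\Lambda}+2\Lambda$, where $\Lambda=\ln(1/\delta)\ge1$. Then $\Psi\le2\psi$, and
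\[
c_n>\lambda+h-1\ge\lambda+\sqrt{2\lambda\Lambda}+\Lambda.
\]
The mean and variance of $Y$ are at most $\lambda$, so Bernstein's inequality gives $\psi\le e^{-\Lambda}=\delta$. The error bound follows from Theorem~\ref{thm}.

For the converse, $\sqrt\lambda\ge1/\delta$. If $\sqrt\lambda<9(1+h)$, then $1+h>1/(9\delta)$. Otherwise Proposition~\ref{prop:lower}(i) gives $1+h\ge1/(2304\delta)$. In both cases the claim follows from $M=d+Nh$.\qed

\end{document}
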